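# The Missing Units in the Linear Equivalent of a Random Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide nonlinear network with fixed random weights is believed to have the same covariance as a linear network with the same weights and independent noise at each unit. Existing forms of this *linear equivalence* for deep and recurrent networks allow an error of order one in Frobenius norm, which leaves the leading principal components undetermined. We determine what happens in spectral norm. The equivalence is then false in general: it fails for ReLU, and it can underestimate the top eigenvalue by a factor proportional to the depth. We prove that it becomes true after adding a bounded number of explicit linear units, which track the norms and overlaps of the hidden states. At width $N$ the error is $N^{-1/2+o(1)}$, and this exponent is sharp. The result covers any fixed number of steps, Lipschitz nonlinearities of any gain, and any pattern of weight sharing. For odd nonlinearities the added units decouple, so the original equivalence holds in spectral norm. The proof finds an exact cancellation on trees for polynomial networks and transfers it to general networks through the coefficients of a $1/N$ expansion.

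## 1 Introduction

Networks with fixed random weights serve as random feature maps, as reservoirs, and as models of cortical circuits. They are also the starting point of gradient-based training. In each role, a basic object is the covariance matrix of the hidden units, taken over the inputs for one draw of the weights. It determines the principal components of the representation and the risk of linear readouts.

This matrix is hard to compute, especially in a recurrent network, where the weights act on a state that already depends on them. A simple answer has been proposed: replace each nonlinearity by its average slope, and treat the remainder as noise that is independent across units. Schröder et al. (2024) conjectured this rule for deep feedforward networks, and Shen and Hu (2025) proposed it for recurrent ones.

Both the feedforward conjecture and the derivation of the recurrent rule by Clark (2026) allow an error of $O(1)$ in Frobenius norm. This suffices for the limiting eigenvalue density. However, the eigenvalues are themselves of order one, so such an error can hide the entire top principal component. This leaves the following question: *does linear equivalence hold in spectral norm, and if not, what replaces it?*

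We answer both parts for Gaussian networks run for any fixed number of steps. Linear equivalence holds in spectral norm for odd nonlinearities, and it fails in general. The variance of the field that a unit receives is set by the norm of the preceding state, which fluctuates with the input. This moves each unit by only $N^{-1/2}$, but it moves all units together. We construct a linear network with a few additional *collective units* that carry these fluctuations, and we prove that it reproduces the full covariance up to $N^{-1/2+o(1)}$ in spectral norm. The collective units can dominate the spectrum. They can also carry a linear signal through layers at which the usual rule predicts that none survives.

**Related work.** Clark (2026) derived the ansatz of Shen and Hu (2025) by a cavity method, including the case of nonzero mean activities, and Wakhloo (2026) derived it diagrammatically. These are physics derivations for the stationary state in continuous time. We share with Shen and Hu and with Clark the strategy of isolating a residual that is nearly uncorrelated across units, although our residual has an additional term. Linearized covariances of deep feedforward networks appear in Cui et al. (2023) and Schröder et al. (2023, 2024).

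Spectral norm results are known for a single layer (El Karoui, 2010; Hu and Lu, 2023). There the second-order term leaves a low-rank contribution, which can create outliers (Benigni and Péché, 2022). Hu et al. (2020) account for it by adding a norm-dependent feature to a linear model, and our residual uses a correction of this kind. For deep feedforward networks, Gu et al. (2022) treat kernels averaged over the weights, and Wang et al. (2024) follow spikes through the layers under the condition $\mathbb E\phi''(g)=0$. We are not aware of an earlier spectral norm equivalent at fixed weights that are reused across steps. Fluctuations of hidden norms over the *weights* are well studied (Hanin and Nica, 2020; Yaida, 2020), and our example in Section 4 exhibits their familiar linear growth with depth.

Our proof uses trace bounds for graph matrices (Ahn et al., 2016), the dominance of trees in polynomial iterations (Bayati et al., 2015; Jones and Pesenti, 2024), Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), and the Gaussianity of random projections (Diaconis and Freedman, 1984). Deducing norm bounds from the coefficients of a $1/N$ expansion is similar in spirit to Chen et al. (2024).

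**Paper organization.** Section 2 defines the networks and recalls the usual linear model. Section 3 states the main theorem and sketches its proof. Section 4 examines when the collective units matter, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-one vector. The off-diagonal part of a matrix $M$ is $M_{\rm off}$, and $g\sim\mathcal N(0,1)$. A function is *tame* if it is measurable and bounded in absolute value by a polynomial.

The bracket $\langle\cdot\rangle$ averages over inputs and noise **at fixed weights**. We write $\operatorname{Cov}$ for the corresponding covariance and $\bar X=X-\langle X\rangle$. The symbol $\mathbb E$ averages over all randomness.

Only the width $N$ grows. We write $X\prec\delta$, or $X=O_\prec(\delta)$, if $(\mathbb E\|X\|^p)^{1/p}\le C_{p,\epsilon}N^\epsilon\delta$ for all $p\ge1$ and $\epsilon>0$, uniformly in any indices. This implies $\|X\|\le N^\epsilon\delta$ with probability $1-O(N^{-D})$ for all $\epsilon,D>0$. The relation respects products, conditional expectations, and maxima over polynomially many variables.

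**Networks.** There are $N$ units and $T$ steps. Unit $i$ has an input $\xi_i$, a field $h_i$ and an output $y_i$, all in $\mathbb R^T$. The inputs are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular. Step $t$ uses the matrix $W^{\ell(t)}$, where $W^1,W^2,\dots$ are independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. Let $\Pi_\ell$ project onto the steps with label $\ell$. The network is

$$h_i=\xi_i+(Wy)_i,\qquad y_i=\varphi(h_i),\qquad\text{where }(Wy)_i:=\sum_{\ell,j}W^\ell_{ij}\Pi_\ell y_j. \tag{1}$$

The map $\varphi:\mathbb R^T\to\mathbb R^T$ is always *causal*, meaning that $\varphi_t(h)$ depends only on $h(1),\dots,h(t-1)$.

For example, $\varphi_t(h)=\phi(h(t-1))$ gives a recurrent network when all labels agree and a feedforward network when they are distinct. Applying $\phi$ to an exponential moving average of past fields gives the Euler discretization of the model of Sompolinsky et al. (1988). The gain is absorbed into $\phi$.

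**Recap of mean-field theory and linear equivalence.** Write $y\boxtimes y'=\sum_\ell(\Pi_\ell y)(\Pi_\ell y')^\top$. Mean-field theory describes a unit through independent vectors $\mu\sim\mathcal N(0,P)$, $\xi\sim\mathcal N(0,\Sigma)$ and $v\sim\mathcal N(0,V)$. Put

$$S=\Sigma+V,\qquad f^\circ(x)=\mathbb Ef(x+\xi+v),\qquad m=\varphi^\circ .$$

The matrices $P$ and $V$ solve

$$P=\mathbb E[m(\mu)\boxtimes m(\mu)],\qquad P+V=\mathbb E[\varphi(\mu+\xi+v)\boxtimes\varphi(\mu+\xi+v)].$$

For given weights, the predicted mean fields $\mu_1,\dots,\mu_N$ solve $\mu_i=\sum_{\ell,j}W^\ell_{ij}\Pi_\ell\,m(\mu_j)$. By causality, all of these equations are explicit recursions in $t$.

Let $A_i$ be the Jacobian of $\varphi^\circ$ at $\mu_i$. The usual equivalent, which we call the *plain model*, is

$$h_i=\xi_i+(Wy)_i,\qquad y_i=A_ih_i+\zeta_i. \tag{2}$$

The pairs $(\xi_i,\zeta_i)$ are centered Gaussian and independent across units. Each has the covariance of $(\xi,\varphi(h)-A_ih)$ with $h=\mu_i+\xi+v$.

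## 3 Linear Equivalence in Spectral Norm

**Assumption 3.1 (regularity).** The map $\varphi$ is Lipschitz and $S$ is positive definite.

The Lipschitz constant is unrestricted, so gains in the chaotic range are allowed. The condition on $S$ holds whenever $\Sigma$ is positive definite. It also holds for *chain networks*, in which the input enters only once:

$$\Sigma=e_1e_1^\top,\qquad\varphi_1=0,\qquad\varphi_t(h)=\phi_t(h(t-1))\ \text{ with }\phi_t\text{ nonconstant}.$$

This follows by induction on $t$, because nonconstant functions of distinct coordinates are linearly independent modulo constants.

### 3.1 The Corrected Linear Model

The collective variables of the network are the entries of the $T\times T$ matrix

$$R=\frac1{\sqrt N}\sum_{i=1}^N\bar y_i\boxtimes\bar y_i. \tag{3}$$

Let $\psi_i(h)=(\varphi(h)-m(\mu_i))\boxtimes(\varphi(h)-m(\mu_i))$, and let $A_i'$ be the Jacobian of $\psi_i^\circ$ at $\mu_i$. Define

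$$B_i[R]=\sum_{s,t}R(s,t)\,\partial_s\partial_t\varphi^\circ(\mu_i),\qquad B'_i[R]=\sum_{s,t}R(s,t)\,\partial_s\partial_t\psi_i^\circ(\mu_i).$$

The *corrected model* treats the entries of $R$ as additional linear units:

$$\begin{aligned}
h_i&=\xi_i+(Wy)_i,\\
y_i&=A_ih_i+\frac{B_i[R]}{2\sqrt N}+\zeta_i,\\
R&=\frac1{\sqrt N}\sum_{i=1}^N\Big(A_i'h_i+\frac{B_i'[R]}{2\sqrt N}+\zeta_i'\Big).
\end{aligned}\tag{4}$$

The triples $(\xi_i,\zeta_i,\zeta_i')$ are centered Gaussian and independent across units. Each has the covariance of

$$\big(\xi,\ \varphi(h)-A_ih,\ \psi_i(h)-A_i'h\big),\qquad h=\mu_i+\xi+v. \tag{5}$$

System (4) can be solved forward in time, and its coefficients are Gaussian integrals of bounded dimension.

**Theorem 3.1 (main theorem).** *Under Assumption 3.1, let $C$ be the covariance matrix of $(\xi,h,y,R)$ in the network (1), (3), jointly over all units and steps. Let $C^{\rm lin}$ be the same matrix for the model (4) with the same weights. Then*

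$$\|C-C^{\rm lin}\|\prec N^{-1/2}.$$

The theorem covers lagged covariances and covariances between inputs and outputs, since these are submatrices of $C$. Weyl's inequality and the definition of the spectral norm give the following consequence.

**Corollary 3.2 (eigenvalues and readouts).** *Fix $\epsilon,D>0$. With probability $1-O(N^{-D})$ over the weights, the following hold for every step $t$.*

1. *Each ordered eigenvalue of $\operatorname{Cov}(y(t))$, including the largest, is within $N^{-1/2+\epsilon}$ of its value in (4).*
2. *Simultaneously for all $u,u'$, the variance of $u^\top y(t)-u'^\top\xi$ is within $N^{-1/2+\epsilon}(\|u\|^2+\|u'\|^2)$ of its value in (4).*

The variance in item 2 is the population risk of the readout $u$, with an optimal intercept, on a linear target. Since the bound is uniform, $u$ may be the result of training.

### 3.2 Proof Sketch of Theorem 3.1

For a scalar function $f$, define

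$$a_i=S^{-1}\operatorname{Cov}(h_i,f(h_i)),\qquad b_i=S^{-1}\operatorname{Cov}(\bar h_i\bar h_i^\top,f(h_i))\,S^{-1},$$

and define the *residual*

$$\rho_i^f=f(h_i)-a_i^\top h_i-\frac{\operatorname{Tr}(b_iR)}{2\sqrt N}. \tag{6}$$

The main step is to show that residuals of different units are uncorrelated in spectral norm. This step does not even need continuity of the nonlinearity.

**Proposition 3.3.** *Let $\varphi,f_1,f_2$ be tame, and let $S$ be positive definite. Then, for every $t$,*

$$\|\operatorname{Cov}(\rho^{f_1},\rho^{f_2})_{\rm off}\|\prec N^{-1/2},\qquad\|\operatorname{Cov}(\rho^{f_1},\xi(t))_{\rm off}\|\prec N^{-1/2}.$$

When all functions are polynomials, each covariance is a polynomial in the weights, whose monomials are indexed by graphs. Only trees with edge multiplicities at most two can contribute more than $N^{-1/2}$ to the norm. The coefficient of a tree can be read off from a network wired as that tree, in which different branches are exactly independent. The two subtractions in (6) then cancel multiplicities one and two.

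Approximating a general $\varphi$ by a fixed polynomial would lose the rate. We instead show that the trace moments of the matrices above have expansions in powers of $1/N$, whose coefficients are continuous in $(\varphi,f_1,f_2)$. The unwanted coefficients vanish for polynomials, so they vanish in general.

Finally, rearranging (6) shows that the nonlinear network satisfies a system of the form (4), driven by its residuals. A leave-one-out argument identifies the coefficients. Appendix C gives the details.

## 4 When the Collective Units Are Needed

Let $C_0$ be the covariance of $(\xi,h,y)$ in the network, and let $C^{\rm plain}$ be its counterpart in (2).

**Corollary 4.1 (the plain model).** *Under Assumption 3.1, $C_0-C^{\rm plain}$ is within $O_\prec(N^{-1/2})$, in spectral norm, of a matrix of rank at most $T(T+1)$. If $\varphi$ is odd, then $\|C_0-C^{\rm plain}\|\prec N^{-1/2}$.*

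Thus the usual rule predicts every eigenvalue of a $\tanh$ network. Without oddness, the low-rank term can be the dominant feature of the covariance. To see this, let

$$\phi(x)=\frac{|x|-\sqrt{2/\pi}}{\sqrt{1-2/\pi}},\qquad\beta=\mathbb E[(g^2-1)\phi(g)]=\sqrt{\frac2{\pi-2}}.$$

**Proposition 4.2 (a growing principal component).** *Consider a chain network with any pattern of weight sharing. Let $\phi_2=\chi$ be Lipschitz with $\mathbb E\chi(g)=0$ and $\mathbb E\chi(g)^2=1$, and let $\phi_t=\phi$ for $t\ge3$. For $3\le t\le T$, up to spectral norm errors $O_\prec(N^{-1/2})$,*

$$\operatorname{Cov}(y(t))=I+\frac{\beta^2}4\Big(\operatorname{Var}[\chi(g)^2]+(t-3)\operatorname{Var}[\phi(g)^2]\Big)\frac{\mathbf 1\mathbf 1^\top}N,$$

$$\operatorname{Cov}(y(t),\xi(1))=\frac\beta2\,\mathbb E[g\chi(g)^2]\,\frac{\mathbf 1\mathbf 1^\top}N.$$

*The plain model gives $I$ and $0$, respectively.*

The top eigenvalue therefore grows linearly in $t$, while the plain model predicts that it equals one. If $\chi$ is a centered and normalized ReLU, then $\mathbb E[g\chi(g)^2]>0$. A linear readout of $y(t)$ then explains a nonvanishing fraction of the variance of $\mathbf 1^\top\xi(1)$, whereas the plain model predicts that it explains none.

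The same example shows that the exponent in Theorem 3.1 is sharp. For $\chi(x)=x$, the variance of $y_i(3)$ is exactly the squared norm of row $i$ of $W^{\ell(2)}$. This fluctuates by order $N^{-1/2}$, while (4) gives $1+O(1/N)$.

The failure also occurs for the most common activation.

**Proposition 4.3 (ReLU).** *For the chain network with $T=3$ and $\phi_2=\phi_3=\mathrm{ReLU}$, there is $c>0$ such that $\|C_0-C^{\rm plain}\|\ge c$ with probability tending to one.*

These examples are consistent with the $O(1)$ Frobenius bounds proposed in earlier work. They show that this error need not vanish, and Theorem 3.1 identifies the part that remains in spectral norm.

## 5 Conclusion

In spectral norm, a wide random network has the covariance of a linear network with the same weights, independent noise, and a bounded number of collective units. The collective units can be dropped for odd nonlinearities, but they are necessary in general. Our results concern Gaussian weights and a fixed number of steps. They do not cover the stationary state in continuous time, which would require estimates that are uniform in $T$.

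# Appendices

Appendix A collects norm bounds. Appendix B proves a general expansion for moments averaged over the weights. Appendices C and D prove the results of Sections 3 and 4.

## A Additional Notation and Lemmas

We use the following standard facts.

- **(F1)** $\|M_{\rm off}\|\le2\|M\|$ and $\|\operatorname{Cov}(X,Y)\|^2\le\|\operatorname{Cov}(X)\|\,\|\operatorname{Cov}(Y)\|$.
- **(F2)** An $N\times N$ matrix with i.i.d. centered entries, drawn from a fixed law with all moments finite, has norm $\prec\sqrt N$. Hence $\|W^\ell\|\prec1$ and $\|W^\ell\odot W^\ell-\mathbf 1\mathbf 1^\top/N\|\prec N^{-1/2}$.
- **(F3)** A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E|F-\mathbb EF|^p\le C_p\,\mathbb E\|\nabla F\|^p$ for $p\ge2$ (Pisier, 1986).

A *shape* $\Gamma$ is a finite connected graph with two distinct roots. Its edges are distinct triples $e=(k,l,\ell)$, directed from $k$ to $l$ with label $\ell$, and each has a multiplicity $m_e\ge1$. Connectivity and cycles ignore directions and multiplicities. A loop counts as a cycle, and so do two different edges joining the same vertices. A *light tree* is a shape with no cycle and with all $m_e\le2$. Define

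$$[Z_\Gamma]_{ij}=\sum_\iota\prod_{e=(k,l,\ell)}\big(W^\ell_{\iota(k)\iota(l)}\big)^{m_e},$$

where $\iota$ ranges over injections of the vertices into $\{1,\dots,N\}$ that send the roots to $i$ and $j$.

**Lemma A.1.** *Every shape satisfies $\|Z_\Gamma\|\prec1$. If $\Gamma$ is not a light tree, then $\|Z_\Gamma\|\prec N^{-1/2}$.*

*Proof.* A term of $\mathbb E\operatorname{Tr}(Z_\Gamma Z_\Gamma^\top)^p$ consists of $2p$ injective copies of $\Gamma$ whose union is connected. Let $n_e$ be the total multiplicity of an edge of the union. The term vanishes unless every $n_e\ge2$.

There are boundedly many patterns of coincidences among the vertices. Fix one, and fix a spanning tree $\mathcal T$ of the union. The pattern has at most $N^{|\mathcal T|+1}$ labelings, so it contributes $O(N^x)$ with

$$x=1-\sum_{e\in\mathcal T}\frac{n_e-2}2-\sum_{e\notin\mathcal T}\frac{n_e}2\le1.$$

If $\Gamma$ has a cycle, then by injectivity each of the $2p$ copies uses an edge outside $\mathcal T$. Hence $x\le1-p$.

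Suppose instead that $\Gamma$ has an edge of multiplicity at least three. An edge of the union that receives $r\ge1$ copies of it has $n_e-2\ge3r-2\ge r$. Summing over such edges again gives $x\le1-p$.

Taking $2p$-th roots, with $p$ arbitrarily large, proves both claims. ∎

## B General Result on Moments Averaged over the Weights

In this appendix $\varphi$ is tame. Write $[u]=\frac1N\sum_iu(h_i)$ and $\hat K=\Sigma+[\varphi\boxtimes\varphi]$. Let $K=S+P$. By causality, it is the unique solution of $K=\Sigma+\mathbb E_{\mathcal N(0,K)}[\varphi\boxtimes\varphi]$. We assume that $K$ is positive definite.

**Sequential sampling.** Let $\mathcal F_t$ be generated by the fields of all units up to step $t$. Let $\omega_i$ collect $\xi_i$ and row $i$ of every weight matrix. These are i.i.d. Gaussian vectors, and $h_i(t)=\lambda_t(\omega_i)$ for an $\mathcal F_{t-1}$-measurable linear functional $\lambda_t$ that does not depend on $i$.

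By induction on $t$, given $\mathcal F_{t-1}$ the $\omega_i$ are independent, and each has its original law conditioned on the observed values of $\lambda_1,\dots,\lambda_{t-1}$, regarded as fixed functionals. The covariance of the fixed functionals $\lambda_1,\dots,\lambda_t$ is the leading $t\times t$ block of $\hat K$, which is $\mathcal F_{t-1}$-measurable. Therefore, given $\mathcal F_{t-1}$, the $h_i(t)$ are independent. Each is distributed as coordinate $t$ of $\mathcal N(0,\hat K)$, conditioned on the earlier coordinates being those of $h_i$.

For positive definite $K'$ and a tame function $u$ of the first $t$ coordinates, let $E_t^{K'}u$ be its conditional expectation under $\mathcal N(0,K')$ given the first $t-1$ coordinates. Differentiating the conditional density gives

$$\partial^\alpha_{K'}E_t^{K'}u=E_t^{K'}(u\,q_{\alpha,K'}), \tag{7}$$

where $q_{\alpha,K'}$ is a polynomial of bounded degree whose coefficients are smooth in $K'$. In particular, these derivatives are tame, locally uniformly in $K'$.

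**Lemma B.1.** *For every $p$ and every tame $u$, we have $\mathbb E\|h_i\|^p=O(1)$ and $\mathbb E\big|[u]-\mathbb E_{\mathcal N(0,K)}u\big|^p=O(N^{-p/2})$.*

*Proof.* We induct on the number $t$ of coordinates involved. Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that the leading $t\times t$ blocks of $\hat K$ and $K$ differ by at most $\lambda_{\min}(K)/2$. By the induction hypothesis, its complement has probability $O(N^{-D})$ for all $D$. Directly from (1), each field is bounded by a fixed polynomial in $N$ and the largest absolute weight and input. The complement therefore contributes $O(N^{-D})$ to any moment under consideration.

On $\mathcal G_t$, the conditional variance of $h_i(t)$ is bounded, and its conditional mean is a linear combination of earlier coordinates with bounded coefficients. This proves the first claim. For the second, write

$$[u]=\big([u]-[E_t^{\hat K}u]\big)+\big([E_t^{\hat K}u]-[E_t^Ku]\big)+[E_t^Ku].$$

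The first term is an average of conditionally independent centered variables with bounded moments, so it is $O(N^{-1/2})$ in $L^p$. The second has the same bound, by (7) and the induction hypothesis applied to $\hat K$. The induction hypothesis applies directly to the third. ∎

For tame functions, write $u_n\to u$ if convergence holds in $L^p(\mathcal N(0,\lambda I))$ for all $p<\infty$ and $\lambda>0$. Every tame $u$ is such a limit of polynomials. Indeed, polynomials are dense in each of these spaces, and it suffices to take $u_n$ within $e^{-n}$ of $u$ in $L^n(\mathcal N(0,nI))$.

**Theorem B.2.** *For tame $u_1,\dots,u_L$ and every integer $J\ge1$, there are numbers $c_j$ such that*

$$\mathbb E\prod_{l=1}^L[u_l]=\sum_{j=0}^{J-1}c_jN^{-j}+O(N^{-J}).$$

*The matrix $K$ and the coefficients $c_j$ are continuous in $(\varphi,u_1,\dots,u_L)$ for the convergence just defined.*

*Proof.* **Step 1: the expansion.** We induct on the number $t$ of coordinates on which the $u_l$ depend. For $t=0$ they are constants.

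For $Q\subseteq\{1,\dots,L\}$, let $\kappa_Q^{K'}$ be the joint cumulant of $(u_l)_{l\in Q}$ under $E_t^{K'}$. It is a function of the first $t-1$ coordinates. Conditional independence and the moment–cumulant formula give, on $\mathcal G_t$,

$$\mathbb E\Big[\prod_l[u_l]\ \Big|\ \mathcal F_{t-1}\Big]=\sum_\pi N^{|\pi|-L}\prod_{Q\in\pi}[\kappa_Q^{\hat K}],$$

where $\pi$ ranges over partitions of $\{1,\dots,L\}$.

Replace each $\kappa_Q^{\hat K}$ by its Taylor polynomial of degree $2J-1$ at $K$, and then remove the restriction to $\mathcal G_t$. By (7), Lemma B.1 and Hölder's inequality, the expectation changes by $O(N^{-J})$.

Each entry of $\hat K-K$ that appears is itself an empirical average of a tame function of the first $t-1$ coordinates. We are left with finitely many products of such averages, each multiplied by a constant and a nonnegative power of $1/N$. The induction hypothesis applies to each product.

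**Step 2: continuity.** Sums and products preserve our convergence, by Hölder's inequality. We claim that $K_n\to K$ and $u_n\to u$ imply $E_t^{K_n}u_n\to E_t^Ku$.

By Jensen's inequality, the $L^p(\mathcal N(0,\lambda I))$ norm of $E_t^{K_n}(u_n-u)$ is at most the $L^p(\gamma_n)$ norm of $u_n-u$. Here $\gamma_n$ is a centered Gaussian law whose covariance stays in a compact set of positive definite matrices. Thus $\gamma_n\le C\,\mathcal N(0,\lambda'I)$ for fixed $C,\lambda'$, and this norm tends to zero. Also $E_t^{K_n}u\to E_t^Ku$ by (7), which proves the claim.

Gaussian expectations are compositions of the operators $E_t^K$. Induction over leading blocks therefore shows that $K$ is continuous in $\varphi$. By (7), Step 1 builds each $c_j$ from finitely many of the continuous operations just considered. ∎

**Replicas.** Take $r$ copies of the network with common weights and independent inputs. Run one after another, they form a network of the form (1) with $rT$ steps. Substitution in the defining equation shows that its matrix $K$ is $I_r\otimes S+\mathbf 1\mathbf 1^\top\otimes P$, which is positive definite when $S$ is. The results above therefore apply to it. Taking $r=2$ shows that $S$ is continuous in $\varphi$.

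With three replicas $y^1,y^2,y^3$, Lemma B.1 gives

$$N^{-1/2}R=\big\langle[(y^1-y^2)\boxtimes(y^1-y^3)]\ \big|\ \xi^1\big\rangle=V+O_\prec(N^{-1/2}). \tag{8}$$

## C Omitted Details in Section 3

### C.1 Statistics of a Single Unit

Let $G(\xi,h)=q(\xi)u(h)$, where $q$ is a polynomial and $u$ is locally Lipschitz with tame gradient. Define $\Psi(x,V')=\mathbb EG(\xi,x+\xi+v')$, with $v'\sim\mathcal N(0,V')$ independent of $\xi$.

**Lemma C.1.** *Let $S$ be positive definite.*

*(a) If $\varphi$ is Lipschitz or polynomial, then $\langle G(\xi_i,h_i)\rangle=\Psi(\langle h_i\rangle,V)+O_\prec(N^{-1/2})$.*

*(b) If $\varphi$ is Lipschitz, then $\langle h_i\rangle=\mu_i+O_\prec(N^{-1/2})$.*

*Proof.* If $\varphi$ is polynomial, clip its arguments to $[-N^\epsilon,N^\epsilon]$. By Lemma B.1, this changes the network only with probability $O(N^{-D})$ for all $D$, and the clipped map has Lipschitz constant $N^{O(\epsilon)}$. The bounds below depend polynomially on that constant, and $\epsilon$ is arbitrary. It thus suffices to treat Lipschitz maps.

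**Step 1: removing feedback.** Let $w$ collect row $i$ of all weight matrices, and write $w\cdot y=(Wy)_i$. Let $y^\theta$ be the array of outputs when unit $i$ is forced to output $\theta\in\mathbb R^T$. This array is independent of $(w,\xi_i)$, and it equals $y$ at $\theta=y_i$.

By (F2) and induction over steps, $y^\theta$ is Lipschitz in $\theta$ and in the inputs, with a constant $\Lambda\prec1$ that depends only on the other rows. Also $\|y^0\|_F\prec\sqrt N$.

Conditionally on everything except $w$, the process $X(\theta)=w\cdot(y^\theta-y^0)$ is Gaussian. Its increments have standard deviation at most $\Lambda\|\theta-\theta'\|/\sqrt N$. By Dudley's bound and Gaussian concentration, its supremum over $\|\theta\|\le r$ has $L^p$ norm at most $C_p\Lambda r/\sqrt N$. Summing over dyadic $r$ gives

$$\sup_\theta\frac{\|X(\theta)\|}{1+\|\theta\|^2}\prec N^{-1/2}.$$

Now $h_i=\xi_i+w\cdot y^0+X(y_i)$, and coordinate $t$ of $X(\theta)$ depends only on $\theta(1),\dots,\theta(t)$. Induction over steps gives $y_i\prec1$, and hence

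$$h_i=\xi_i+w\cdot y^0+O_\prec(N^{-1/2}),\qquad\|y-y^0\|_F\prec1. \tag{9}$$

This step did not use the condition on $S$.

**Step 2: Gaussianity.** For fixed $x\in\mathbb R^T$, let

$$\Phi(x,w)=\langle G(\xi_i,x+\xi_i+w\cdot\bar y^0)\rangle.$$

By (F3), $\|\operatorname{Cov}(y^0)\|\prec1$. Applying Cauchy–Schwarz to difference quotients gives $\nabla_w\Phi\prec(1+\|x\|)^C$. The entries of $w$ have variance $1/N$, so (F3) yields

$$\Phi-\mathbb E_w\Phi\prec N^{-1/2}(1+\|x\|)^C.$$

We have $\mathbb E_w\Phi=\langle\Psi(x,\hat V)\rangle$, where $\hat V=\frac1N\sum_k\bar y^0_k\boxtimes\bar y^0_k$. By (8) and (9), $\hat V=V+O_\prec(N^{-1/2})$.

For $V'$ near $V$, the vector $\xi+v'$ has a nondegenerate Gaussian density, and $\mathbb E[q(\xi)\mid\xi+v']$ is a polynomial with coefficients smooth in $V'$. Hence $\Psi$ is smooth there, with derivatives of polynomial growth in $x$. It follows that

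$$\Phi(x,w)-\Psi(x,V)\prec N^{-1/2}(1+\|x\|)^C.$$

On the ball $\|x\|\le N^\epsilon$, both functions have Lipschitz constant $\prec N^{O(\epsilon)}$ in $x$. A $1/N$-net, which has polynomial size, makes the estimate uniform on this ball. We may therefore take $x=\langle h_i\rangle\prec1$. By (9),

$$\langle G(\xi_i,h_i)\rangle=\Phi(\langle h_i\rangle,w)+O_\prec(N^{-1/2}),$$

which proves (a).

**Step 3: the means.** Put $z_k=m(\mu_k)$. Part (a) gives $\langle y_k\rangle=m(\langle h_k\rangle)+O_\prec(N^{-1/2})$, and $\langle h\rangle=W\langle y\rangle$. Since $m$ is causal and Lipschitz, induction over steps gives $\|\langle y\rangle-z\|_F\prec1$.

The pair $(\mu,z)$ is a network with zero input, so (9) applies to it as well. Thus

$$\langle h_i\rangle-\mu_i=w\cdot(\langle y^0\rangle-z^0)+O_\prec(N^{-1/2}).$$

The array in parentheses is independent of $w$ and has Frobenius norm $\prec1$. This proves (b). ∎

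The coefficients $a_i,b_i$ are polynomials in single-unit brackets. If $f$ is locally Lipschitz with tame gradient, part (a) and Gaussian integration by parts therefore give

$$a_i=\nabla f^\circ(\langle h_i\rangle)+O_\prec(N^{-1/2}),\qquad b_i=\nabla^2f^\circ(\langle h_i\rangle)+O_\prec(N^{-1/2}). \tag{10}$$

### C.2 Proof of Proposition 3.3 for Polynomials

Let $\varphi,f_1,f_2$ be polynomials. For $f\in\{f_1,f_2\}$, set $\tilde a_i=\langle\nabla f(h_i)\rangle$ and $\tilde b_i=\langle\nabla^2f(h_i)\rangle$. We first study a variant of the residual whose definition has no explicit factor of $N$:

$$\tilde\rho_i^f=f(h_i)-\tilde a_i^\top h_i-\frac12\sum_{k,\ell}(W^\ell_{ik})^2(\Pi_\ell\bar y_k)^\top\tilde b_i(\Pi_\ell\bar y_k).$$

**Step 1: expansion in shapes.** Let each of $X_i,X_i'$ be one of $\xi_i(t)$, $h_i(t)$, $\bar y_i(s)\bar y_i(t)$ or $\tilde\rho_i^f$. For $i\ne j$, $\operatorname{Cov}(X_i,X'_j)$ is a polynomial in the weights, of degree bounded independently of $N$. Represent a monomial by a graph rooted at $i,j$, with an edge $(k,l,\ell)$ whose multiplicity is the exponent of $W^\ell_{kl}$.

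To find the coefficient of a monomial, we may set all weights outside its graph to zero. The coefficient then depends only on the isomorphism type of the rooted graph, and not on $N$. In this restricted network, $X_i$ depends only on the inputs and weight rows of vertices reachable from $i$ by directed paths.

A nonzero coefficient therefore requires two things. Every edge must start at a vertex reachable from a root. Some vertex must also be reachable from both roots, since otherwise $X_i$ and $X_j'$ are independent. In particular, the graph is connected.

Thus $\operatorname{Cov}(X,X')_{\rm off}$ is a fixed finite linear combination of matrices $Z_\Gamma$. Using Lemma A.1 off the diagonal and Lemma B.1 on it, we get

$$\|\operatorname{Cov}(X)\|\prec1. \tag{11}$$

**Step 2: light trees cancel.** Take $X=\tilde\rho^{f_1}$, and take $X'=\tilde\rho^{f_2}$ or $X'=\xi(t)$. Restrict the weights to a tree in which some vertex is reachable from both roots. When $X'=\xi(t)$, we may assume that this vertex is $j$, since otherwise the covariance vanishes.

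The two directed paths to this vertex meet on the path between $i$ and $j$. Hence at least one end edge of the latter path points away from its root. By symmetry, suppose that it is the edge $(i,k,\ell)$. This is automatic when $X'=\xi(t)$. Write $f=f_1$, $w=W^\ell_{ik}$ and $x=\Pi_\ell y_k$.

Deleting this edge leaves components $U\ni i$ and $U'\ni j,k$. No edge leads from $U'$ to $U$, so $x$ and $X_j'$ are functions of $\xi_{U'}$ that do not involve $w$. No out-neighbor of $i$ can reach $i$. Hence $h_i=u+wx$, where $u$ and the outputs of the other out-neighbors of $i$ are functions of $\xi_U$ that do not involve $w$.

Let $\alpha=\langle\nabla f(u)\rangle$ and $H=\langle\nabla^2f(u)\rangle$. As polynomials in $w$,

$$\tilde a_i=\alpha+wH\langle x\rangle+O(w^2),\qquad\tilde b_i=H+O(w).$$

Up to terms that do not depend on the inputs,

$$\langle\tilde\rho_i^f\mid\xi_{U'}\rangle=\Big(w\alpha^\top x+\frac{w^2}2x^\top Hx\Big)-\Big(w\alpha^\top x+w^2\langle x\rangle^\top Hx\Big)-\frac{w^2}2\bar x^\top H\bar x+O(w^3).$$

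The explicit terms sum to $-\frac{w^2}2\langle x\rangle^\top H\langle x\rangle$, which does not depend on the inputs either. Therefore $\operatorname{Cov}(\tilde\rho_i^f,X_j')$ is divisible by $w^3$, and every light tree has coefficient zero. Lemma A.1 gives

$$\|\operatorname{Cov}(X,X')_{\rm off}\|\prec N^{-1/2}.$$

**Step 3: returning to $\rho$.** By Lemma C.1(a) and (10), both $\tilde a_i-a_i$ and $\tilde b_i-b_i$ are $O_\prec(N^{-1/2})$. By (F2), replacing $W^\ell\odot W^\ell$ by $\mathbf 1\mathbf 1^\top/N$ costs $O_\prec(N^{-1/2})$ in norm.

Thus $\rho^f-\tilde\rho^f$ is a sum of boundedly many terms. Each is an input-independent matrix of norm $\prec N^{-1/2}$ applied to $h(t)$ or to $\bar y(s)\odot\bar y(t)$. By (11), $\|\operatorname{Cov}(\rho^f-\tilde\rho^f)\|\prec N^{-1}$. Now (F1) and (11) transfer the bound of Step 2 to $\rho$. ∎

### C.3 Proof of Proposition 3.3 in General

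Let $M$ be either off-diagonal matrix in the proposition.

For the second matrix, we first turn the input into a field. Prepend $T$ steps with zero output and with inputs $\xi_i+\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,I)$ are independent. The enlarged network still has positive definite $S$. Replacing $\xi(t)$ by the field $\xi(t)+\varepsilon(t)$ does not change $M$.

A product of brackets is a single bracket over independent replicas. We use this to expand the covariance and the coefficients $a_i,b_i$, and we use the identity in (8) for $R$. In a network with a fixed number of replicas, this gives

$$M_{ij}=\mathbb 1_{i\ne j}\Big\langle\sum_\nu u_\nu(h_i)\,u'_\nu(h_j)\,U_\nu\Big\rangle.$$

The sum is finite, and each $U_\nu$ is a product of at most two empirical averages. Every function involved is a fixed polynomial in the coordinates, the entries of $S^{-1}$, and the values of $\varphi,f_1,f_2$ on the replicas.

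Expand $\operatorname{Tr}(MM^\top)^p$, using separate replicas for its $2p$ factors, and write $\mathbb 1_{i\ne j}=1-\mathbb 1_{i=j}$. Each remaining sum over a unit index equals $N$ times an empirical average. Theorem B.2 therefore gives

$$\mathbb E\operatorname{Tr}(MM^\top)^p=\sum_{j=2-p}^{2p}d_jN^j+O(N^{1-p}), \tag{12}$$

where the coefficients $d_j$ are continuous in $(\varphi,f_1,f_2)$.

Approximate $f_1$, $f_2$ and each $\varphi_t$ by polynomials in the same variables. The approximating networks are causal, and their matrices $S$ are eventually positive definite. For each such network, Appendix C.2 bounds the left side of (12) by $O(N^{1-p+\epsilon})$ for every $\epsilon>0$. All of its coefficients $d_j$ therefore vanish.

By continuity, the $d_j$ vanish for the original network too. Hence $\mathbb E\|M\|^{2p}=O(N^{1-p})$ for every $p$, which means $\|M\|\prec N^{-1/2}$. ∎

### C.4 Proof of Theorem 3.1

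Let $\hat\psi_i(h)=(\varphi(h)-\langle y_i\rangle)\boxtimes(\varphi(h)-\langle y_i\rangle)$, so that $R=N^{-1/2}\sum_i\hat\psi_i(h_i)$. Apply (6) entrywise and set

$$n_i=\big(\xi_i,\ \rho_i^\varphi,\ \rho_i^{\hat\psi_i}\big),\qquad n_i^{\rm lin}=(\xi_i,\zeta_i,\zeta_i').$$

By (6), the nonlinear network satisfies (4) exactly, with $n$ in place of $n^{\rm lin}$ and with certain coefficients $\hat A_i,\hat B_i,\hat A_i',\hat B_i'$. By (10) and Lemma C.1, these differ from $A_i,B_i,A_i',B_i'$ by $O_\prec(N^{-1/2})$.

**Step 1: the driving noise.** The residual is linear in $f$. Each entry of $\hat\psi_i$ is a combination of the fixed functions $\varphi_s\varphi_t$, $\varphi_t$ and $1$, with input-independent coefficients $\prec1$. Proposition 3.3 therefore shows that the part of $\operatorname{Cov}(n)$ linking different units has norm $\prec N^{-1/2}$.

Within one unit, (8) shows that the term containing $R$ in (6) changes the covariance by $O_\prec(N^{-1/2})$. Lemma C.1 identifies the rest with the covariance of (5), to the same accuracy. Hence

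$$\|\operatorname{Cov}(n)-\operatorname{Cov}(n^{\rm lin})\|\prec N^{-1/2},\qquad\|\operatorname{Cov}(n)\|\prec1. \tag{13}$$

**Step 2: solving the system.** Let $s=(\xi,h,y,R)$. Write the two systems as

$$s=\hat Ls+Fn,\qquad s^{\rm lin}=Ls^{\rm lin}+Fn^{\rm lin}.$$

Because of the factors $N^{-1/2}$ in (4), every block involving $R$ has norm at most a constant times the largest of its single-unit coefficients. Together with (F2), this gives

$$\|F\|=O(1),\qquad\|L\|\prec1,\qquad\|\hat L-L\|\prec N^{-1/2}.$$

Assign level $0$ to $\xi$ and level $2t$ to $h(t)$. Assign level $2t-1$ to $y(t)$ and to the entries of $R$ whose larger index is $t$. By causality, each variable in (4) depends only on lower levels. Thus $L^{2T+1}=0$ and $\|(I-L)^{-1}\|\prec1$. We can now write

$$s=(I-L)^{-1}Fn+(I-L)^{-1}(\hat L-L)s.$$

The Jacobian of $s$ with respect to the inputs has norm $\prec1$. For the entries of $R$, this uses $\|\bar y\|_F\prec\sqrt N$. By (F3), $\|\operatorname{Cov}(s)\|\prec1$, so the last term has covariance of norm $\prec N^{-1}$.

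Since $s^{\rm lin}=(I-L)^{-1}Fn^{\rm lin}$, the theorem follows from (13) and (F1). ∎

## D Omitted Details in Section 4

*Proof of Corollary 4.1.* Drive (2) and (4) with the same noise. Their vectors $(\xi,h,y)$ differ by a linear function of $R$, which has at most $T(T+1)/2$ distinct entries. Their covariances therefore differ by a matrix of rank at most $T(T+1)$.

If $\varphi$ is odd, then so is $\varphi^\circ$. Hence every $\mu_i$ and every $B_i$ vanishes, and the two vectors coincide. Both claims now follow from Theorem 3.1. ∎

*Proof of Proposition 4.2.* Induction over steps gives $\mu_i=0$ and $S=I$. The functions $\phi$ and $\phi^2$ are even, and a direct computation gives $\frac12\mathbb E[(g^2-1)\phi(g)^2]=1$. Write $r_t=R(t,t)$. For $t\ge3$, system (4) reads

$$y(t)=\frac{\beta\,r_{t-1}}{2\sqrt N}\mathbf 1+\zeta(t),\qquad r_t=r_{t-1}+\frac1{\sqrt N}\sum_i\zeta_i'(t,t).$$

In (5), the noises at step $t$ are modeled on functions of $h(t-1)$. Since $S=I$, they are uncorrelated across steps, and for $t\ge3$ they are uncorrelated with $\xi(1)$. For $t\ge3$, their variances are $1$ and $\operatorname{Var}[\phi(g)^2]$.

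Finally, $r_2$ has variance $\operatorname{Var}[\chi(g)^2]$, and its covariance with each $\xi_j(1)$ is $N^{-1/2}\mathbb E[g\chi(g)^2]$. The two formulas therefore hold exactly in (4), and Theorem 3.1 transfers them to the network. In the plain model, $y(t)=\zeta(t)$ for $t\ge3$. ∎

*Proof of Proposition 4.3.* Let $Y=\mathrm{ReLU}(g)-\mathbb E\,\mathrm{ReLU}(g)$. Then $\kappa=\mathbb EY^3$ and $\tau=\operatorname{Var}(Y^2)$ are positive. The vector $\omega=W^{\ell(2)}\mathbf 1$ has i.i.d. standard Gaussian entries, and $\mu_i(2)=\omega_i/\sqrt{2\pi}$. In (4),

$$y(3)=a\odot h(2)+\frac{R(2,2)}{2\sqrt N}\,b+\zeta(3),$$

where $a_i$ and $b_i$ are fixed, bounded, positive functions of $\omega_i$.

The variable $R(2,2)$ has variance $\tau$ and covariance $\kappa\omega/\sqrt N$ with $h(2)$. It is uncorrelated with $\zeta(3)$, because $S_{12}=0$. The field $h(2)$ is the same in both linear models. Their covariances of $y(3)$ therefore differ by

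$$\frac{bu^\top+ub^\top}N,\qquad u=\frac\tau8\,b+\frac\kappa2\,a\odot\omega.$$

This matrix has norm at least $\|b\|\|u\|/N$. Since $b_i,u_i>0$ whenever $\omega_i>0$, the law of large numbers shows that this lower bound converges to a positive constant. Theorem 3.1 completes the proof. ∎
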